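# On the Sampling Rate Needed by a Photon-counting Receiver to Approach the Poisson Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the capacity of a sample-based photon-counting receiver can approach that of the peak-limited continuous Poisson channel when the circuit ahead of the analog-to-digital converter (ADC) is optimized. The peak power, the background radiation and the ADC resolution of $B$ bits are fixed, and the number $r$ of samples per photon at the optimal duty cycle tends to infinity. For held rectangular pulses of the best width, the capacity gap is of order $1/r$. For the best linear circuit, it is $2^{-Br}$ up to a factor polynomial in $r$. The lower bound holds for time-varying filters of any length, with any thermal noise and random detector gain, and also for nonlinear circuits whose memory is polynomial in $r$. Without noise, a single time-invariant pulse attains it. For pulse-holding circuits, in which overlapping pulses merge, the best gap is $2^{-r\ln 2}$ up to a polynomial factor. Thus a gap $\epsilon$ costs a linear circuit $\log_2(1/\epsilon)+O(\ln\ln(1/\epsilon))$ ADC bits per photon, and pulse merging multiplies the leading term by exactly $1/\ln 2$. Both constructions assume a synchronized transmitter, and signals and pulses whose time resolution is of order $\epsilon$ up to logarithmic factors.

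## I. Introduction

Weak optical links, such as ultraviolet scattering links, are received by counting photons. A detector turns each photon into an electrical pulse, a circuit shapes the pulses, and an ADC passes finitely many bits per second to the decoder. A basic design question is how fast this ADC must run if almost no capacity is to be lost.

A receiver that records all arrival times exactly gives the continuous Poisson channel. Its capacity was found by Kabanov [2] and Davis [3], its error exponent by Wyner [4], and its second-order asymptotics in [5]. Practical receivers have been analyzed for given circuits, including rising-edge counters [6], nonlinear photomultipliers [7] and quantized slot counts [8]. The closest work is that of Jiang, Gong, Wang and Xu [1], extended to multiple access in [9]. There each photon is held as a rectangular pulse of width $\tau$, the dead time, and the waveform is sampled every $T_s\ge\tau$ seconds. They compute the capacity, show that it is proportional to $1/T_s$ for fixed $\tau$, and prove that it tends to the Poisson capacity as $T_s=\tau\to0$.

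These results do not say how much of the loss is forced by the ADC and how much comes from the choice of circuit. For Gaussian channels, the best linear front end at a given sampling rate was found by Chen, Goldsmith and Eldar [10], and oversampling with one-bit samples was studied in [11]. Van den Berg et al. [12] used group testing across pixels to reduce the number of converters in a single-photon imager. We know of no earlier result that optimizes the capacity of the Poisson channel over the front end.

In this work, we carry out that optimization for large sampling rate, up to polynomial factors in the gap. Rectangular pulses turn out to be exponentially wasteful. They need a sampling rate of order $1/\epsilon$ to come within $\epsilon$ of the Poisson capacity, while noiseless shaped pulses need a rate of order $\ln(1/\epsilon)$. We find the exact coefficient of this logarithm for linear circuits and for pulse-holding circuits, at every fixed peak power and background level.

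The main difficulty is the converse. The receiver has to recover only the message, and not the photons. Counting bits therefore shows only that the ADC bit rate must be at least the data rate, and a front end that runs the decoder meets that bound. We show that a linear circuit cannot behave in this way, however well it is matched to the code. Its samples barely change when a few photons are withheld. Any front end with this property must locate almost every photon in order to be nearly lossless.

Several tools come from earlier work. The converse uses the principle that good codes have nearly optimal output statistics [13], and a variant of Peres's noise-stability theorem [14], proved by Erdős's antichain argument [15]. Recovery of sparse vectors from one-bit samples with independent Gaussian weights is studied in [16], [17]; we need a time-invariant filter and an exponentially small error. The constant $\ln^2 2$ is familiar from group testing [18]. For pulse-holding circuits we adapt Aldridge's disguised-item argument [19] and the definite-defectives decoder [20].

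Section II defines the channel and the receivers. Sections III, IV and V treat rectangular pulses, linear receivers and pulse-holding receivers. Section VI compares the resulting sampling rates, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Signal Model

Information is measured in nats. We write $h_b$ for the binary entropy, $KL$ for the Kullback-Leibler divergence, and $\ell(x,y)=x\ln(x/y)-x+y$.

The transmitter chooses, without feedback, a measurable waveform $0\le\Lambda(t)\le A$ on $[0,T]$, where $A>0$. The background rate is $\Lambda_0\ge0$. Put $X(t)=\Lambda(t)+\Lambda_0$ and $\Lambda_1=A+\Lambda_0$. Given $X$, the set $N$ of photon arrival times is a Poisson process of intensity $X$. Define

$$
\lambda=\frac1e\Big(\frac{\Lambda_1^{\Lambda_1}}{\Lambda_0^{\Lambda_0}}\Big)^{1/A},\qquad \mu=\frac{\lambda-\Lambda_0}{A}\in(0,1),\qquad C=\ell(\Lambda_0,\lambda)=\ell(\Lambda_1,\lambda).
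$$

Then $C$ is the Poisson capacity, $\mu$ is the optimal duty cycle, and $\lambda$ is the photon rate at that duty cycle [2]–[4]. For $\Lambda_0=0$ we have $C=\lambda=A/e$.

We use the following standard bound. If $N_\theta$ is Poisson of intensity $\theta X$ given $X$, and $D\subset[0,T]$ is fixed, then

$$
I(X;N_\theta\cap D)\le\theta\int_D\mathbb E\,\ell\big(X(t),\mathbb EX(t)\big)\,dt\le\theta\int_D\Big[C-\frac{(\mathbb EX(t)-\lambda)^2}{2\Lambda_1}\Big]dt. \tag{1}
$$

The first step takes a Poisson process of intensity $\theta\,\mathbb EX$ as the reference output. The second uses $\mathbb E\ell(X,\mathbb EX)=\mathbb E\ell(X,\lambda)-\ell(\mathbb EX,\lambda)$, together with $(x-\lambda)^2/(2\Lambda_1)\le\ell(x,\lambda)\le C$ on $[\Lambda_0,\Lambda_1]$.

### B. Receiver Model

Let $f_s=1/T_s$ be the sampling rate, and let $q=2^B$ for an integer $B\ge1$. For each $T$, a receiver produces a vector $\mathbf Z$ of at most $f_sT$ samples, each with at most $q$ values. Photons may carry i.i.d. marks $G_t$, such as gain or timing jitter. There may also be a noise vector $\mathbf W$ with any joint law, independent of the input and the marked photons. We consider three classes.

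**Linear receivers.** The samples are

$$
Z_i=Q_i\Big(W_i+\sum_{t\in N}h_i(t,G_t)\Big),
$$

where the $h_i$ are arbitrary measurable real functions and each quantizer $Q_i$ divides $\mathbb R$ into at most $q$ intervals. This covers filter banks, time-varying filters and nonuniform sampling. The receiver is *noiseless and time-invariant* if $Z_i=Q(\sum_{t\in N}h(iT_s-t))$ for one pulse $h$ and one quantizer $Q$.

**Pulse-holding receivers.** Here $Z_i=\mathbf 1\{N\cap D_i\ne\emptyset\}$ for arbitrary measurable sets $D_i$. The receiver is *time-invariant* if $D_i=iT_s-\mathcal P$ for one pulse support $\mathcal P$. It is *rectangular* if moreover $\mathcal P=[0,\tau)$. The rectangular case with $\tau\le T_s$ is the receiver of [1].

**Receivers with memory $T_0$.** Each $Z_i$ is an arbitrary function of $\mathbf W$ and of the marked photons in a fixed set $D_i$ of measure at most $T_0$. An example is a paralyzable detector followed by an edge counter with a finite window.

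### C. The Capacity Gap

The capacity of a receiver is $\limsup_{T\to\infty}T^{-1}\sup_X I(X;\mathbf Z)$, and its *gap* is $C$ minus this number. Let $\Delta_{\rm lin}$, $\Delta_{\rm hold}$ and $\Delta_{\rm rec}$ be the infima of the gap over linear, pulse-holding and rectangular receivers. The last infimum is over all $\tau>0$. Define the number of samples per photon as

$$r=f_s/\lambda .$$

Throughout, $A$, $\Lambda_0$ and $B$ are fixed. The positive constants $c,c_1,c_2,\dots$, the constants in $O(\cdot)$, and the threshold meant by "large $r$" depend only on these three parameters. Constants may change from one statement to the next.

Our lower bounds on the gap hold for every $T$. Our upper bounds use time-invariant pulses of finite length. For such a pulse, discarding the first samples of each long block makes successive blocks a memoryless channel, so the stated rates are achieved by codes.

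## III. The Capacity Gap for Rectangular Pulses

We begin with the cost of dividing time into cells.

**Lemma 1.** Let $Y$ indicate that a cell of length $\delta$ contains a photon. For small $\delta$, switching the whole cell on with probability $\mu$, and off otherwise, gives $I(X;Y)\ge\delta(C-c_2\delta)$. Every input gives $I(X;Y)\le\delta(C-c_1\delta)$.

*Proof.* See Appendix A.1.

**Theorem 1.** For large $r$, we have $c_1/r\le\Delta_{\rm rec}\le c_2/r$.

*Proof.* The upper bound is Lemma 1 with $\tau=\delta=T_s$. For any $\tau$, the points $iT_s-\tau$ cut each sampling interval into at most two cells, whose squared lengths sum to at least $T_s^2/2$. The samples are functions of the occupancy indicators of these cells, which are independent given $X$. Summing the upper bound of Lemma 1 over the cells gives the lower bound on the gap. ∎

The constructions below make the cells much shorter than the sampling interval. For an integer $K$, put $\delta=T_s/K$ and define

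$$\text{cell }(i,j)=\big(iT_s-(j+1)\delta,\ iT_s-j\delta\big],\qquad 0\le j<K .$$

We call $i$ the *interval* and $j$ the *phase* of the cell. The *slotted input* $\mathbf S$ switches each cell on independently with probability $\mu$. Let $\mathbf U$ be the vector of cell counts, or the vector of occupancy indicators. When $T$ is a multiple of $T_s$, Lemma 1 gives

$$
I(\mathbf S;\mathbf Z)\ge I(\mathbf S;\mathbf U)-H(\mathbf U|\mathbf Z)\ge T(C-c\delta)-H(\mathbf U|\mathbf Z). \tag{2}
$$

## IV. The Capacity Gap for Linear Receivers

The following is our main result.

**Theorem 2.** For large $r$,

$$
c_1\,r^{-5}\,2^{-Br}\ \le\ \Delta_{\rm lin}\ \le\ r^{c_2}\,2^{-Br}.
$$

The upper bound is attained by a noiseless time-invariant receiver whose pulse lasts $\lceil r^7\rceil$ sampling intervals.

### A. Lower Bound on the Gap

Give each photon an independent uniform label in $\{1,\dots,n\}$. Let $M$ be the set of arrival times of the photons whose label is not $n$. Call a receiver *$(n,\omega)$-stable* if, for every $T$ and every input, there is a vector $\tilde{\mathbf Z}$ of $q$-valued samples such that

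$$X\to M\to\tilde{\mathbf Z}\ \text{ is a Markov chain},\qquad \mathbb P(Z_i\neq\tilde Z_i)\le\omega\ \text{ for all } i .$$

The proof has two steps. **Step 1** shows that linear receivers are stable, uniformly in the filter and in its length.

**Lemma 2.** For $n\ge3$, every linear receiver is $(n,2q/\sqrt{n-1})$-stable. Every receiver with memory $T_0$ is $(n,\Lambda_1T_0/n)$-stable.

*Proof.* See Appendix A.2.

**Step 2** shows that a stable receiver with a small gap must spend many bits on each photon.

**Proposition 1.** Let a receiver be $(n,\omega)$-stable, with $n\ge3$ and $\omega\le1/2$, and put $\xi=f_s\big(h_b(\omega)+\omega\ln q\big)$. Suppose that $I(X;\mathbf Z)>(C-\epsilon)T$ for some $T$ and some input, where $0<n\epsilon\le1$. Then

$$
f_s\ln q\ \ge\ \Big[\lambda-c\Big(\frac1n+\sqrt{n\epsilon}+\xi\Big)\Big]\ln\frac1{n\epsilon}-c . \tag{3}
$$

*Proof.* See Appendix A.3.

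For a linear receiver take $n=\lceil r^5\rceil$, so that $\xi=O(r^{-3/2}\ln r)$. Let $\epsilon=e^{-a}q^{-r}/n$, where $a=1+c/\lambda$ and $c$ is the constant in (3). The right side of (3) is then

$$\lambda r\ln q+\lambda a-c-o(1)=f_s\ln q+\lambda-o(1).$$

So (3) fails for large $r$. Hence $I(X;\mathbf Z)\le(C-\epsilon)T$ for all $T$ and all inputs, which is the lower bound of Theorem 2.

### B. Upper Bound on the Gap

Let $L=\lceil r^7\rceil$ and $k=L/r$, so that $k$ is the mean number of photons in $L$ intervals under the slotted input. Let the pulse take the value $g_{j,l}$ on $[lT_s+j\delta,\ lT_s+(j+1)\delta)$ for $0\le j<K$ and $0\le l<L$, and vanish elsewhere. If $U_{i,j}$ is the count in cell $(i,j)$, then

$$
Z_i=Q(y_i),\qquad y_i=\sum_{j,l}g_{j,l}\,U_{i-l,j}.
$$

Let $Q$ have $q$ intervals of equal probability under $\mathcal N(0,k)$, and write $\mathbf U_i=(U_{i,j})_j$.

**Proposition 2.** For large $r$, there are an integer $K\ge q^r r^{-c}$ and weights $g_{j,l}$ such that, for the slotted input in steady state,

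$$
H\big(\mathbf U_0\,\big|\,\mathbf U_{-L+1},\dots,\mathbf U_{-1},\ Z_0,\dots,Z_{4L^2-1}\big)\le r^{c}q^{-r}.
$$

*Proof.* See Appendix A.4.

Expand $H(\mathbf U|\mathbf Z)$ over intervals by the chain rule. Proposition 2 bounds all terms except those near the two ends, whose total stays bounded as $T\to\infty$. By (2), the gap is at most $cT_s/K+f_sr^cq^{-r}$. This completes the proof of Theorem 2.

### C. Nonlinear Receivers with Finite Memory

**Theorem 3.** For large $r$ and every $T_0$, each receiver with memory $T_0$ has gap at least

$$
\frac{c\,2^{-Br}}{(1+\lambda T_0)\,r^3}.
$$

*Proof.* Take $n=\lceil(1+\lambda T_0)r^3\rceil$. Lemma 2 gives $\omega=O(r^{-3})$, and so $\xi=O(r^{-2}\ln r)$. Now argue as after Proposition 1. ∎

**Remark 1.** No nonlinear circuit whose memory is subexponential in $r$ can improve the exponent of Theorem 2. Some restriction on the circuit is necessary. An unrestricted front end can decode and forward the message, and has zero gap as soon as $f_s\ln q\ge C$.

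## V. The Capacity Gap for Pulse-holding Receivers

A pulse-holding receiver is a one-bit linear receiver with $h_i=\mathbf 1_{D_i}$ and threshold $1/2$. The next result measures the cost of letting pulses merge.

**Theorem 4.** For large $r$,

$$
c_1\,r^{-1}\,2^{-r\ln2}\ \le\ \Delta_{\rm hold}\ \le\ c_2\,r^{4}\,2^{-r\ln2}.
$$

The upper bound is attained by a time-invariant receiver whose pulse is a union of delayed copies of one short rectangular pulse.

### A. Lower Bound on the Gap

A photon is lost if all the samples that see it have already been set by other photons. This leads to a bound valid at every sampling rate.

**Proposition 3.** For any pulse-holding receiver and any input, let $\epsilon=C-I(X;\mathbf Z)/T$ and $\bar\lambda=T^{-1}\int_0^T\mathbb EX(t)\,dt$. Then, for all $0<\theta<1$,

$$
\epsilon\ge\max\Big\{\frac{(\bar\lambda-\lambda)^2}{2\Lambda_1},\ \ (1-\theta)\frac{C\bar\lambda}{\Lambda_1}\exp\Big(-\frac{f_s\ln^22}{\theta\bar\lambda}\Big)\Big\}.
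$$

*Proof.* See Appendix B.1.

If $\bar\lambda<\lambda(1-1/r)$, the first term is at least $cr^{-2}$. Otherwise the second term, with $\theta=1-1/r$, is at least $cr^{-1}e^{-r\ln^22}$. This gives the lower bound of Theorem 4.

### B. Upper Bound on the Gap

Let $d=\lfloor r\ln2\rfloor$ and $K=\lfloor2^d/d^2\rfloor$. Choose distinct positive integers $e_{j,a}$, for $0\le j<K$ and $1\le a\le d$, such that every sum of four of them, with repetition allowed, determines its summands. Powers of five will do, and the Bose–Chowla construction [21] gives such integers of size $O((Kd)^4)$. Define

$$
\mathcal P=\bigcup_{j,a}\big[e_{j,a}T_s+j\delta,\ e_{j,a}T_s+(j+1)\delta\big).
$$

Cell $(i,j)$ is then seen by the $d$ samples with indices $i+e_{j,a}$. Call a cell *plausible* if all these samples equal one. Declare a cell occupied if it is the only plausible cell seen by some sample, and declare it empty otherwise.

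**Proposition 4.** For large $r$ and the slotted input in steady state, each cell is misclassified with probability at most $c\,\delta\,d^32^{-d}$.

*Proof.* See Appendix B.2.

Here $\delta=\Theta(d2^{-d})$. Apply Fano's inequality to each occupancy indicator in (2). The gap is at most

$$c\delta+\delta^{-1}h_b\big(c\delta d^32^{-d}\big)=O(d^42^{-d}),$$

which completes the proof of Theorem 4.

## VI. The Required Sampling Rate

**Corollary 1.** For fixed $A$, $\Lambda_0$ and $B$, the infimum of the sampling rates at which each class attains a gap $\epsilon\to0$ is as given in Table I.

**Table I. Best gap and required sampling rate.** The factor $r^{O(1)}$ lies between two fixed powers of $r$.

| Receiver | Best gap | Sampling rate for gap $\epsilon$ |
|---|---|---|
| Rectangular | $\Theta(1/r)$ | $\Theta(1/\epsilon)$ |
| Pulse-holding | $2^{-r\ln2}\,r^{O(1)}$ | $\dfrac{\lambda}{\ln2}\log_2\dfrac1\epsilon+O\big(\ln\ln\frac1\epsilon\big)$ |
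| Linear, $B$ bits | $2^{-Br}\,r^{O(1)}$ | $\dfrac{\lambda}{B}\log_2\dfrac1\epsilon+O\big(\ln\ln\frac1\epsilon\big)$ |

*Proof.* The gap $\Delta_{\rm lin}$ is nonincreasing in $f_s$, is positive by Theorem 2, and satisfies $\Delta_{\rm lin}\le\Delta_{\rm hold}\le\Delta_{\rm rec}$. A small gap therefore forces large $r$, and we may invert Theorems 1, 2 and 4. ∎

**Remark 2.** To leading order, a linear receiver depends on its ADC only through the bit rate $Bf_s$, and on the channel only through $\lambda$. A background photon costs as many bits as a signal photon.

**Remark 3.** The pulse of Section V-B is built from the rectangular pulse of [1], with dead time $\tau=\delta$, by delaying and merging. It has gap $O(\tau\ln^3(1/\tau))$ at a sampling rate $O(\ln(1/\tau))$. So the factor $\tau/T_s$ that is lost in [1] under slow sampling is due to the pulse shape. The saving is in ADC rate only, since the detector and the transmitter must still resolve time $\tau$.

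## VII. Conclusion

We have found the exact exponent with which the best linear receiver and the best pulse-holding receiver approach the peak-limited Poisson capacity as the sampling rate grows. On the exponential scale, each additional ADC bit per photon halves the gap of the best linear receiver. Circuits of subexponential memory cannot do better, and merging pulses reduces the exponent by the factor $\ln2$. The results are asymptotic. We have not determined the polynomial factors, the exponent at a fixed level of thermal noise, or an efficient decoder for the linear construction.

## Appendix A. Proofs for Rectangular and Linear Receivers

### A.1 Proof of Lemma 1

Let $S$ indicate that the cell is on. Put $\beta_s=1-e^{-\Lambda_s\delta}=\Lambda_s\delta(1+O(\delta))$ and $\bar\beta=\mathbb E\beta_S$. At duty cycle $\mu$,

$$
I(S;Y)=\mathbb E\big[\ell(\beta_S,\bar\beta)+\ell(1-\beta_S,1-\bar\beta)\big]\ge\delta\,\mathbb E\,\ell(\beta_S/\delta,\bar\beta/\delta)=\delta\big(C+O(\delta)\big).
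$$

For the upper bound, every waveform gives $\mathbb P(Y=1)\in[\beta_0,\beta_1]$, so it acts as a random choice between off and on. We may therefore take $X$ constant on the cell, with values in $\{\Lambda_0,\Lambda_1\}$. For the count $U$ of the cell,

$$I(X;Y)\le I(X;U)=\delta C-KL\big(P_U\,\|\,\mathrm{Poisson}(\lambda\delta)\big).$$

Use $KL(P\|P')\ge\sum_u(\sqrt{P(u)}-\sqrt{P'(u)})^2$ and keep the terms $u=1,2$. The divergence is at least

$$
\delta\big(\sqrt{\mathbb EX}-\sqrt\lambda+O(\delta)\big)^2+\frac{\delta^2}{2}\big(\sqrt{\mathbb EX^2}-\lambda+O(\delta)\big)^2 .
$$

No duty cycle gives both $\mathbb EX=\lambda$ and $\mathbb EX^2=\lambda^2$. By compactness the sum is at least $c\delta^2$. ∎

### A.2 Proof of Lemma 2

For a linear receiver, let $\chi_{i,a}$ be the sum of $h_i(t,G_t)$ over the photons with label $a$. Given $X$ and $\mathbf W$, the variables $\chi_{i,1},\dots,\chi_{i,n}$ are i.i.d. Replace the withheld photons by a second copy of those with label 1:

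$$
\tilde Z_i=Q_i\big(W_i+2\chi_{i,1}+\chi_{i,2}+\dots+\chi_{i,n-1}\big).
$$

Given $X$ and $M$, the labels of the points of $M$ are i.i.d. uniform on $\{1,\dots,n-1\}$. Their marks and $\mathbf W$ keep their original laws. Hence $X\to M\to\tilde{\mathbf Z}$. Applying Lemma 3 of Appendix C to each threshold of $Q_i$ gives the bound on $\mathbb P(Z_i\ne\tilde Z_i)$.

For a receiver with memory $T_0$, let $\tilde{\mathbf Z}$ be its output on the marked photons of $M$, with the same $\mathbf W$. Sample $i$ changes only if $N\setminus M$ meets $D_i$, which has probability at most $\Lambda_1T_0/n$. ∎

### A.3 Proof of Proposition 1

*1) Reduction to on-off inputs.* Since $\mathbf Z$ has finitely many values, we may assume that $X$ has finitely many values. Indeed, grouping waveforms whose output laws are close changes $I(X;\mathbf Z)$ arbitrarily little.

Divide $[0,T]$ into $J$ cells of length $\delta$, and let $\bar X$ be the cellwise average of $X$. Given $X$, switch the cells on independently with probabilities $(\bar X-\Lambda_0)/A$, and call the resulting pattern $\mathbf S$. Sending $\mathbf S$ changes the law of $N$ given $X$ by at most $\|X-\bar X\|_1+O(J\delta^2)$ in total variation. This tends to zero as $J\to\infty$. By continuity and data processing, for all large $J$ the on-off input satisfies

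$$I(\mathbf S;\mathbf Z)\ge(C-\epsilon)T .$$

We use this input from now on.

*2) The photons of $M$ leave most cells undecided.* Let $\pi_j=\mathbb P(S_j=1|M)$. Given $\mathbf S$, the sets $M$ and $N\setminus M$ are independent Poisson processes. Apply (1) to $M$, and then to $N\setminus M$ conditionally on $M$:

$$
(C-\epsilon)T\le I(\mathbf S;M)+I(\mathbf S;N\setminus M\,|\,M)\le CT-\frac{A^2\delta}{2\Lambda_1n}\sum_j\mathbb E(\pi_j-\mu)^2 .
$$

Therefore

$$
\delta\sum_j\mathbb E(\pi_j-\mu)^2\le c\,n\epsilon T. \tag{4}
$$

By the Markov property, $\pi_j=\mathbb P(S_j=1|M,\tilde{\mathbf Z})$. By Jensen's inequality, (4) remains true if each $\pi_j$ is replaced by the conditional probability of $S_j=1$ given any function of $(M,\tilde{\mathbf Z})$.

Let $Y_j$ indicate that $M$ meets cell $j$. Applying (4) to the unconditional probabilities, and then the Cauchy–Schwarz inequality, gives

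$$
\sum_j\mathbb P(Y_j=1)\ge T\Big[\lambda-c\Big(\frac1n+\sqrt{n\epsilon}+\delta\Big)\Big]. \tag{5}
$$

Define

$$
V_j=(\tilde{\mathbf Z},Y_1,\dots,Y_{j-1}),\qquad p_j=\mathbb P(S_j=1|V_j),\qquad p_j^+=\mathbb P(S_j=1|V_j,Y_j).
$$

*3) A photon raises the posterior of its cell.* Let $\pi_j^-$ be the probability of $S_j=1$ given the points of $M$ outside cell $j$. Observing $u\ge1$ points in the cell multiplies the odds by

$$(\Lambda_1/\Lambda_0)^u e^{-(1-1/n)A\delta}\ge\sqrt{\Lambda_1/\Lambda_0}>1$$

for small $\delta$. The factor is infinite when $\Lambda_0=0$. Hence there is a constant $\eta>0$, with $\mu+3\eta\le1$, such that $Y_j=1$ and $\pi_j^-\ge\mu-\eta$ imply $\pi_j\ge\mu+3\eta$.

Since $p_j^+=\mathbb E[\pi_j|V_j,Y_j]$, Jensen's inequality gives

$$
\begin{aligned}
\eta\,\mathbb P(Y_j=1,\ p_j^+<\mu+2\eta)&\le\mathbb E\big[Y_j(\mu+3\eta-\pi_j)_+\big]\\
&\le\mathbb P(Y_j=1,\ \pi_j^-<\mu-\eta)\\
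&\le\Lambda_1\delta\,\mathbb P(\pi_j^-<\mu-\eta).
\end{aligned}
$$

Using (4) for $\pi_j^-$, we obtain

$$
\sum_j\mathbb P(Y_j=1,\ p_j^+<\mu+2\eta)\le c\,n\epsilon T. \tag{6}
$$

*4) The samples already account for this rise.* Fano's inequality gives $H(\mathbf Z|\tilde{\mathbf Z})\le\xi T$, so $I(\mathbf S;\tilde{\mathbf Z})\ge(C-\epsilon-\xi)T$. By the Markov property and (1),

$$I(\mathbf S;M|\tilde{\mathbf Z})=I(\mathbf S;M)-I(\mathbf S;\tilde{\mathbf Z})\le(\epsilon+\xi)T .$$

Pinsker's inequality and the chain rule now give

$$
2\sum_j\mathbb E(p_j^+-p_j)^2\le\sum_jI(S_j;Y_j|V_j)\le I(\mathbf S;M|\tilde{\mathbf Z})\le(\epsilon+\xi)T. \tag{7}
$$

Let $F_j=\{p_j\ge\mu+\eta\}$, an event determined by $V_j$. If $Y_j=1$ and $F_j$ fails, then either $p_j^+<\mu+2\eta$ or $p_j^+-p_j>\eta$. Thus (5)–(7), and (4) for $p_j$, give

$$
\sum_j\mathbb P(Y_j=1,F_j)\ge T\Big[\lambda-c\Big(\frac1n+\sqrt{n\epsilon}+\xi+\delta\Big)\Big],\qquad \delta\sum_j\mathbb P(F_j)\le c\,n\epsilon T. \tag{8}
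$$

So nearly all photons fall in cells that were flagged in advance, although these cells cover only a fraction $O(n\epsilon)$ of the time.

*5) Such a prediction costs bits.* The $Y_j$ are independent given $\mathbf S$. Hence

$$
f_sT\ln q\ge H(\tilde{\mathbf Z})\ge I(Y_1,\dots,Y_J;\tilde{\mathbf Z}|\mathbf S)=\sum_jI(Y_j;V_j|\mathbf S).
$$

Each term is the divergence of the true law from $P_{\mathbf S,V_j}P_{Y_j|\mathbf S}$. Under the latter, $\{Y_j=1\}\cap F_j$ has probability at most $\Lambda_1\delta\,\mathbb P(F_j)$. Apply $KL(P\|P')\ge\mathbb E_P\phi-\ln\mathbb E_{P'}e^\phi$ with $\phi=sY_j\mathbf 1_{F_j}$ and $s\ge0$:

$$
I(Y_j;V_j|\mathbf S)\ge s\,\mathbb P(Y_j=1,F_j)-e^s\Lambda_1\delta\,\mathbb P(F_j).
$$

Take $s=\ln(1/(n\epsilon))$, sum over $j$ using (8), and let $\delta\to0$. This proves (3). ∎

### A.4 Proof of Proposition 2

Draw the weights $g_{j,l}$ independently from $\mathcal N(0,1)$. Put $\zeta=r^{-2}$ and $\bar L=4L^2$. The integer $K\le q^r$ is chosen in part 5, and no constant depends on it.

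*1) Regular configurations.* Consider the photons in the intervals $-L<i<\bar L$. The *span* of sample $i$ consists of the intervals $i-L+1,\dots,i$. Call a configuration *regular* if:

- no two photons have the same phase, and
- for $0\le i<\bar L$, the number $k_i$ of photons in the span of sample $i$ satisfies $|k_i-k|\le\zeta k$.

We regard a regular configuration as a set of cells.

The first condition fails with probability at most $K(2\bar L\Lambda_1\delta)^2\le4\bar L^2/K$. The cell counts are independent and satisfy $\ln\mathbb Ee^{sU}\le\lambda\delta s+c\delta s^2$ for $|s|\le1$. By Chernoff's bound, the second condition fails with probability at most $2\bar Le^{-c\zeta^2k}\le2\bar Le^{-cr^2}$. So the true configuration is irregular with probability at most $r^c/K$.

The estimator picks a regular configuration that agrees with the known past and with $Z_0,\dots,Z_{\bar L-1}$, and outputs its interval 0. Fix a regular true configuration $u$. A *rival* is a regular $u'$ that equals $u$ in the negative intervals and differs from it in interval 0. An error requires a rival with the same samples.

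*2) Cutting a rival.* Let $d(m)$ be the number of cells of $u\triangle u'$ in intervals below $m$. There is an $m\in\{2L,3L,\dots,\bar L\}$ such that

$$d(m)-d(m-L)\le d(m)/r .$$

Otherwise all these increments are positive, so $d(\bar L)\ge4L=4kr$ and the last increment exceeds $4k$. This contradicts regularity.

Cut both configurations by deleting the intervals from $m$ onward, and write $d=d(m)$. All but at most $d/r$ of the $d$ differing cells lie in the spans of exactly $L$ of the samples $0,\dots,m-1$. The others lie in at most $L$ spans.

Call a photon *private* if its phase does not occur in the other cut configuration. Let $u$ have $a$ private photons and let $u'$ have $a'$. Then $a+a'\le d$ and $a'-a=|u'|-|u|$.

Let $e^{-E}$ be the probability, over the weights, that the two cut configurations give the same samples $0,\dots,m-1$. Primes will denote quantities for $u'$. Because phases are distinct within $u$, different sums $y_i$ use disjoint sets of weights. The same holds for the sums $y_i'$.

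*3) A bound from the private photons.* Let $\mathcal G$ denote the weights of the phases that occur in both configurations. Given $\mathcal G$, the two sample vectors are independent. By the Cauchy–Schwarz inequality,

$$
e^{-2E}\le\Big(\mathbb E\sum_{\mathbf z}\mathbb P(\mathbf Z=\mathbf z|\mathcal G)^2\Big)\Big(\mathbb E\sum_{\mathbf z}\mathbb P(\mathbf Z'=\mathbf z|\mathcal G)^2\Big).
$$

The first factor is the probability that $\mathbf Z$ is unchanged when the weights of the private photons of $u$ are redrawn. This probability is a product over samples. If span $i$ contains $a_i$ private photons, the old and new values of $y_i$ have variance $k_i$ and correlation $1-a_i/k_i$. Also $\sum_ia_i\ge L(a-d/r)$. By Lemma 4(ii) of Appendix C, the factor is at most

$$\exp\Big(-\frac{\ln q-c\zeta}{1+\zeta}(ra-d)\Big)\le\exp(-ra\ln q+cd).$$

The second factor is treated in the same way, and so

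$$
E\ge\tfrac12r(a+a')\ln q-cd. \tag{9}
$$

*4) A bound from all differing cells.* We use Finner's inequality [22]: if events are determined by independent variables, and each variable affects at most two of the events, then the probability of their intersection is at most the product of the square roots of their probabilities. Each weight enters at most one $y_i$ and at most one $y_i'$, so the inequality applies to the events $\{Z_i=Z_i'\}$.

Let span $i$ contain $b_i$ common cells and $d_i=k_i+k_i'-2b_i$ differing cells. The correlation of $y_i$ and $y_i'$ is $\rho_i=b_i/\sqrt{k_ik_i'}$, and

$$1-\rho_i^2\ge1-\frac{b_i}{\max(k_i,k_i')}\ge\frac{d_i}{4k}.$$

Lemma 4(i) now gives

$$4\pi E\ge\Sigma:=\sum_{i=0}^{m-1}\sqrt{d_i/k}.$$

We bound $\Sigma$ in three ways.

- Since $d_i\le4k$ and $\sum_id_i\ge Ld/2$, we have $\Sigma\ge rd/4$.
- Since $|k_i-k_i'|\le\min(d_i,2\zeta k)$, we have $\sqrt{d_i/k}\ge r|k_i-k_i'|/(2k)$. Also $|\sum_i(k_i-k_i')|\ge L(|a-a'|-d/r)$. Hence $\Sigma\ge\frac r2(r|a-a'|-d)$.
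- Since $d_i\ge1$ for $0\le i<L$, we have $\Sigma\ge L/\sqrt k\ge r^4$.

It follows that each of $d$, $r|a-a'|$ and $r$ is at most $cE/r$. Combine this with (9), with $2a'\le a+a'+|a-a'|$, and with $\ln\bar L=O(\ln r)$. For a suitable constant $c$ we get

$$
r(a'+1)\ln q+4d\ln\bar L\le(1+\gamma)E,\qquad\gamma=\frac{c\ln r}{r}. \tag{10}
$$

*5) The union bound.* Choose $K=\lfloor q^{r/(1+\gamma)}\rfloor$, so that $K\ge q^rr^{-c}$. For large $r$ we have $\gamma\le1/3$, and (10) gives

$$e^{-E}\le K^{-a'-1}\bar L^{-3d}.$$

A cut rival is determined by $m$ and $u\triangle u'$. Each of its $a'$ private photons has at most $\bar LK$ possible cells. Each other differing cell has the phase of a photon of $u$, and so has at most $\bar L|u|\le\bar L^2$ possibilities. Thus at most $K^{a'}\bar L^{2d}$ cut rivals have given values of $m$, $d$ and $a'$. The probability that some rival has the same samples as $u$ is at most

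$$4L\sum_{d\ge1}(d+1)K^{-1}\bar L^{-d}\le K^{-1}.$$

Averaging over $u$ and adding the probability of irregularity, we find fixed weights for which the error probability satisfies $P_e\le r^cq^{-r}$.

*6) From error probability to entropy.* Let $F$ be the error indicator, and let $\nu$ be the number of photons in interval 0. Listing their phases, followed by an end symbol, is a prefix code for $\mathbf U_0$ over $K+1$ letters. The entropy in the proposition is therefore at most

$$h_b(P_e)+\ln(K+1)\,\mathbb E[(\nu+1)F].$$

For large $r$, the variable $\nu$ is stochastically dominated by a Poisson variable of mean one. Splitting at $\nu=r^2$ gives $\mathbb E[(\nu+1)F]\le(r^2+1)P_e+O(e^{-r^2})$. The proposition follows. ∎

## Appendix B. Proofs for Pulse-holding Receivers

### B.1 Proof of Proposition 3

The first term follows from (1) and Jensen's inequality. For the second, keep each photon independently with probability $\theta$, and call the kept set $M$. Define the masked set

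$$\mathcal D=\{t\in[0,T]:\ \text{every }D_i\text{ that contains }t\text{ meets }M\}.$$

The samples are determined by $M$ and the points of $N\setminus M$ outside $\mathcal D$. Apply (1) to $M$, and then to these points conditionally on $M$:

$$
I(X;\mathbf Z)\le\theta CT+(1-\theta)C\big(T-\mathbb E|\mathcal D|\big). \tag{11}
$$

Fix a waveform $X=x$ with time average $\bar x>0$, and put $x_i=\int_{D_i\cap[0,T]}x$. Increasing events of a Poisson process are positively correlated, by the Harris–FKG inequality [23]. Hence

$$\mathbb P(t\in\mathcal D\,|\,x)\ge\prod_{i:\,t\in D_i}\big(1-e^{-\theta x_i}\big).$$

Apply Jensen's inequality for the probability measure $x(t)\,dt/(\bar xT)$, under which the sets with $x_i=0$ are null. Using $y\ln(1-e^{-y})\ge-\ln^22$, we get

$$
\int_0^Tx(t)\,\mathbb P(t\in\mathcal D|x)\,dt\ge\bar xT\exp\Big(\frac1{\bar xT}\sum_ix_i\ln(1-e^{-\theta x_i})\Big)\ge\bar xT\exp\Big(-\frac{f_s\ln^22}{\theta\bar x}\Big).
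$$

The left side is at most $\Lambda_1\mathbb E[\,|\mathcal D|\mid x]$. The right side, taken as zero at $\bar x=0$, is convex in $\bar x$. Average over $x$ and substitute in (11). ∎

### B.2 Proof of Proposition 4

Cells are occupied independently with a probability $p$ that satisfies $1-p\ge e^{-\lambda\delta}$. In particular $p\le\lambda\delta=1/(rK)$. Each sample sees $d$ cells of each phase. So it sees an occupied cell with probability at most $1-e^{-d/r}\le1/2$.

Two distinct cells share at most one sample. Indeed, if $(i,j)$ and $(i',j')$ share two, then $e_{j,a}+e_{j',b'}=e_{j,b}+e_{j',a'}$ with $a\ne b$ and $i+e_{j,a}=i'+e_{j',a'}$. Uniqueness of sums forces $(j,a)=(j',a')$, and hence $i=i'$.

Every occupied cell is plausible, so an empty cell is never declared occupied. Now condition on the cell $v=(0,j_0)$ being occupied. It is missed only if each of its samples $s_a=e_{j_0,a}$ sees another plausible cell. For a cell $w\ne v$ seen by $s_a$, call the other $d-1$ samples of $w$ its *outer samples*. They do not see $v$, and apart from $w$ they see disjoint sets of cells.

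Let $F_a$ be the event that $s_a$ sees a cell $w$, of phase other than $j_0$, such that either

- $w$ is occupied, or
- each outer sample of $w$ sees an occupied cell, different from $w$, of phase other than $j_0$.

By the union bound,

$$\mathbb P(F_a)\le\tfrac12+Kd\,2^{1-d}\le\tfrac12+\tfrac2d .$$

Every cell on which $F_a$ depends lies in an interval of the form $e_{j_0,a}-e_1+e_2-e_3$, where $e_1,e_2,e_3$ are delays of phases other than $j_0$. The cells $w$ themselves correspond to $e_2=e_3$. If $F_a$ and $F_b$ depended on a common cell, we would have

$$e_{j_0,a}+e_2+e_1'+e_3'=e_{j_0,b}+e_2'+e_1+e_3,$$

which forces $a=b$. The events $F_a$ are therefore independent, and

$$\mathbb P(F_1\cap\dots\cap F_d)\le e^42^{-d}.$$

Suppose instead that $v$ is missed and some $F_a$ fails. Take a plausible cell $w\neq v$ seen by $s_a$.

**Case 1:** $w$ has phase $j_0$. Over all $a$ there are at most $d^2$ such cells. Each is plausible with probability at most $p+2^{1-d}$. Since $p=O(d2^{-d})$, this case has probability $O(d^32^{-d})$.

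**Case 2:** $w$ has another phase. Since $F_a$ fails, $w$ is empty and some outer sample of $w$ sees an occupied cell of phase $j_0$. Each of the other $d-2$ outer samples sees an occupied cell different from $w$. There are at most $Kd^2$ choices of $w$ and $d$ choices of the outer sample. So this case has probability at most

$$Kd^3\cdot dp\cdot2^{2-d}=O(d^32^{-d}).$$

An occupied cell is thus missed with probability $O(d^32^{-d})$. Multiplying by $p\le\lambda\delta$ proves the proposition. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 3.** Let $\chi_1,\dots,\chi_n$ be i.i.d. real random variables with sum $\sigma$, where $n\ge3$. For any half-line, the probability that it contains exactly one of $\sigma$ and $\sigma-\chi_n+\chi_1$ is at most $2/\sqrt{n-1}$.

*Proof.* Put $R_1=|\chi_1-\chi_n|$. For $2\le j\le n-1$, generate $\chi_j$ by drawing two independent copies and choosing one with a fair coin. Let $R_j$ be the distance between the two copies. Then $R_1,\dots,R_{n-1}$ are i.i.d. Let $\nu$ be the number of $j\ge2$ with $R_j\ge R_1$, and condition on everything except the coins of these indices.

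If $R_1=0$, the event is impossible. Otherwise it requires $\chi_2+\dots+\chi_{n-1}$ to lie in a fixed half-open interval of length $R_1$. Switching one coin to its larger copy raises this sum by at least $R_1$. The coin outcomes that produce the event therefore form an antichain. By Sperner's theorem their probability is at most

$$\binom{\nu}{\lfloor\nu/2\rfloor}2^{-\nu}\le(\nu+1)^{-1/2}.$$

By exchangeability, $\nu$ stochastically dominates the uniform law on $\{0,\dots,n-2\}$. Averaging gives the bound $\frac1{n-1}\sum_{j=1}^{n-1}j^{-1/2}\le2/\sqrt{n-1}$. ∎

**Lemma 4.** Let $Q$ have $q=2^B$ intervals of equal probability under $\mathcal N(0,k)$. Let $y,y'$ be centered and jointly Gaussian, with positive variances and correlation $\rho\in[0,1]$. Put $P=\mathbb P(Q(y)=Q(y'))$.

(i) We have $P\le\exp(-\sqrt{1-\rho^2}/\pi)$.

(ii) If $y$ and $y'$ have a common variance in $[(1-\zeta)k,(1+\zeta)k]$, where $\zeta\le1/2$, then $P\le\exp\big(-(1-\rho)(\ln q-c\zeta)\big)$.

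*Proof.* Zero is a threshold of $Q$. The signs of $y$ and $y'$ differ with probability $\pi^{-1}\arccos\rho\ge\pi^{-1}\sqrt{1-\rho^2}$. This proves (i). For (ii) there are two cases.

**Case 1:** $q=2$. Here $2P=1+\frac2\pi\arcsin\rho$. The power series of $\frac2\pi\arcsin\rho$ has only odd powers, with nonnegative coefficients that sum to one. Hence

$$2P\le1+\tfrac2\pi\rho+\big(1-\tfrac2\pi\big)\rho^3.$$

Consider

$$\phi(\rho)=\int_0^{\ln2}e^{\rho s}\,ds-\frac2\pi-\Big(1-\frac2\pi\Big)\rho^2 .$$

We have $\phi''\le\frac23\ln^32-2(1-\frac2\pi)<0$, $\phi(0)>0$ and $\phi(1)=0$. So $\rho\phi(\rho)\ge0$ on $[0,1]$, which gives $2P\le2^\rho$.

**Case 2:** $q\ge4$. We may assume $\rho<1$. The quantizer intervals have probabilities $\beta_1,\dots,\beta_q\le(1+c\zeta)/q$ under the law of $y$. Their normalized indicators $\psi_1,\dots,\psi_q$ are orthonormal. The operator $(\mathcal T\psi)(y)=\mathbb E[\psi(y')|y]$ is positive semidefinite, with the Hermite polynomials as eigenfunctions and eigenvalues $1,\rho,\rho^2,\dots$. By Ky Fan's principle [24], its trace on a $q$-dimensional subspace is at most the sum of its $q$ largest eigenvalues. Thus

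$$
P=\sum_{a=1}^q\beta_a\langle\psi_a,\mathcal T\psi_a\rangle\le\frac{1+c\zeta}{q}\sum_{l=0}^{q-1}\rho^l\le\frac{1+c\zeta}{q}(1+\rho+\rho^2+\rho^3)(1+\rho^2)^{B-2}.
$$

The functions $2^\rho-1-\rho^2$ and $4^\rho-1-\rho-\rho^2-\rho^3$ vanish at 0 and 1. Both are concave on $[0,1]$; for the second, use $4^\rho\le1+3\rho$ and $\ln^24<2$. So both are nonnegative, and $P\le(1+c\zeta)q^{\rho-1}$.

When $1-\rho\ge(\pi\ln q)^{-2}$, this gives (ii) with a larger constant. When $1-\rho$ is smaller, part (i) gives $P\le\exp(-\sqrt{1-\rho}/\pi)\le q^{\rho-1}$. ∎
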